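# Smoothed Online Learning at the Statistical Rate: Partial Concepts and Regression with an Unknown Base Measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $\sigma$-smooth adversary draws each instance from an adaptively chosen distribution whose density is at most $1/\sigma$ with respect to a base measure. When this measure is hidden from the learner, the optimal regret for total binary classes is known up to logarithmic factors. We determine it, to the same precision, for partial concept classes and for nonparametric regression. In both settings, $T$ smoothed rounds are worth $\sigma T$ independent samples.

Every partial class of VC dimension $d$ admits regret $O(\sqrt{dT/\sigma}\,\log^2T)$, although such classes need not satisfy uniform convergence. Every real-valued class with fat-shattering dimension $O(\gamma^{-p})$ admits regret $\tilde O\big(T(\sigma T)^{-1/\max\{2,p\}}\big)$ under arbitrary Lipschitz losses. These bounds hold against the best hypothesis in hindsight, require no knowledge of $\sigma$, and are optimal up to logarithmic factors.

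## 1 Introduction

Online learning can be much harder than learning from independent samples. Even thresholds on the line force linear regret. Smoothed analysis [RST11] narrows this gap by requiring each instance to come from a distribution with density at most $1/\sigma$ with respect to a base measure $\mu$. If the learner knows $\mu$, then finite VC dimension suffices for classification [HRS21], and finite fat-shattering dimension suffices for regression [BDGR22].

Knowing $\mu$ is a strong assumption, and a PAC learner needs nothing like it. Block, Rakhlin and Shetty [BRS24] removed it for well-specified data. Blanchard [Bla25] then removed it for agnostic binary classification, proving a near-optimal regret bound of $\tilde O(\sqrt{dT/\sigma})$. Per round, this is the error of a PAC learner with $\sigma T$ samples. This raises a general question: *are $T$ smoothed rounds worth $\sigma T$ independent samples beyond total binary classes?*

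Two basic cases are left open by that work. The first is regression. Blanchard's bounds for nonparametric classes are slower than the statistical rates, and they compete only with a function fixed in advance. The second is *partial* concept classes [Lon01, AHHM21], which model data-dependent assumptions such as margin. Finite VC dimension makes these classes PAC learnable, but uniform convergence fails for them. Moreover, every extension of such a class to total functions may have infinite VC dimension [AHHM21].

We answer the question positively in both cases, using the following algorithm.

> **Algorithm 1: Cascade of Covers**
>
> 1. For each dyadic interval of rounds, run an abstaining halving rule on every short list of labels that could be attached to its instances. Each run is an expert.
> 2. Combine the experts of the interval $[T]$ using Hedge. An expert that abstains defers to its own recursive copy of this step, run on the half-interval containing the current round.
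> 3. **Return** the top-level prediction.

**Theorem 1.1 (Partial Classes (Informal Theorem 6.2)).** *For every partial class of VC dimension $d$, Algorithm 1 has regret $\tilde O(\sqrt{dT/\sigma})$ against adaptive $\sigma$-smooth adversaries. It uses neither $\mu$ nor $\sigma$.*

Our results are information-theoretic. The algorithm is not efficient, and we have not optimized the logarithmic factors.

### 1.1 Proof Overview

The halving rule measures a version space by the number of subsets of the past instances that it shatters. It abstains on a point that can be added to most of these subsets. On any other point, a mistake shrinks the count by a constant factor. A list of $O(d\log T)$ corrections therefore describes any hypothesis, except where the rule abstains.

The main task is to show that abstentions are rare. By double counting, a typical shattered subset can be extended by only $d$ past instances. The region of points that extend a given subset is determined by a few instances. We show that such regions generalize under smoothed sampling, even when the instances that define them arrive later. Thus the abstention region has total mass $\tilde O(d)$ under all past distributions. No uniform convergence over the class is needed.

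Smoothness limits how often the adversary can move to regions of small past mass. With $2^k$ intervals, there are about $T/(2^k\sigma)+2^kd$ abstentions in total. Depth $k$ of the cascade must learn about $2^kd$ bits, but it acts only on the rounds deferred to it. Its regret is therefore about
$$\sqrt{2^kd\cdot T/(2^k\sigma)}=\sqrt{dT/\sigma},$$
down to the depth at which the remaining rounds are too few to matter.

### 1.2 Beyond Classification

Thresholding a real-valued class with margin $\gamma$ gives a partial class whose VC dimension is at most the fat-shattering dimension $\mathrm{fat}_\gamma$. Running one cascade per scale gives the following result, in which $\mathrm{Rad}_n$ is the worst-case Rademacher complexity on $n$ points.

**Theorem 1.2 (Regression (Informal Theorem 7.1 and Corollaries 7.2, 9.2)).** *For every class $F$ of $[0,1]$-valued functions and all Lipschitz losses, the regret per round is*
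$$\tilde O\big(\mathrm{Rad}_{\sigma T}(F)+(\sigma T)^{-1/2}\big).$$
*Over classes with $\mathrm{fat}_\gamma=O(\gamma^{-p})$, the optimal regret per round is $\tilde\Theta\big((\sigma T)^{-1/\max\{2,p\}}\big)$.*

The same experts also handle partial classes when $\mu$ is known. The dependence on $1/\sigma$ is then logarithmic (Theorem 8.1).

## 2 Halving on Shattered Sets

We begin with the combinatorial rule behind all of our upper bounds. Let $H\subseteq\{0,1,*\}^Z$ be a nonempty partial class, where $*$ means "undefined". Fix a *reference sample* $R=(z_1,\dots,z_N)$, with repetitions allowed.

A subclass $V\subseteq H$ *shatters* $A\subseteq[N]$ if every pattern in $\{0,1\}^A$ equals $(h(z_i))_{i\in A}$ for some $h\in V$. The VC dimension of $H$ is the largest size of a shattered set, over all samples. Suppose it is at most $d$, and write $\mathrm{Sh}(V)$ for the collection of subsets of $[N]$ shattered by $V$. For nonempty $V$,
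$$1\le|\mathrm{Sh}(V)|\le(N+1)^d.\tag{1}$$
Let $V_{z,b}=\{h\in V:h(z)=b\}$.

**Definition 2.1 (Halving Rule).** A point $z$ *extends* $A$ in $V$ if both $V_{z,0}$ and $V_{z,1}$ shatter $A$. It is *novel* for $(V,R)$ if it extends more than half of the members of $\mathrm{Sh}(V)$. The *vote* of $(V,R)$ at $z$ is the label $b\in\{0,1\}$ maximizing $|\mathrm{Sh}(V_{z,b})|$, with ties going to $0$.

**Lemma 2.2 (Progress).** *If $z$ is not novel and $b\in\{0,1\}$ differs from the vote at $z$, then $|\mathrm{Sh}(V_{z,b})|\le\frac34|\mathrm{Sh}(V)|$.*

*Proof.* Both $\mathrm{Sh}(V_{z,0})$ and $\mathrm{Sh}(V_{z,1})$ lie in $\mathrm{Sh}(V)$. Their intersection consists of the sets that $z$ extends. Their sizes therefore sum to at most $\frac32|\mathrm{Sh}(V)|$, and $b$ corresponds to the smaller one. ∎

**Lemma 2.3 (Few Extensions).** *For every $V\subseteq H$,*
$$\sum_{A\in\mathrm{Sh}(V)}\big|\{i\in[N]:z_i\text{ extends }A\}\big|\le d\,|\mathrm{Sh}(V)|.$$

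*Proof.* Suppose $z_i$ extends $A$. Then $i\notin A$, because $V_{z_i,0}$ cannot shatter a set containing $i$. Also $A\cup\{i\}\in\mathrm{Sh}(V)$. The map $(A,i)\mapsto(A\cup\{i\},i)$ is injective, and each shattered set has at most $d$ elements. ∎

## 3 Related Work

### 3.1 Smoothed and Hybrid Online Learning

**Unknown base measure.** The closest work is Blanchard's [Bla25]. The dyadic recursion in Algorithm 1 follows his R-Cover algorithm, which recursively covers a total class on the past instances. We recurse on abstentions instead. Lemma 5.5 is a variant of estimates in [BRS24, Bla25], and the binary lower bound in Proposition 9.1 is Blanchard's, building on [BRS24].

More recently, Chen and Yu [CY26] studied agnostic smoothed regression with adversarial responses. Voitovych, Block, Rakhlin and Shetty [VBRS26] gave an oracle-efficient, parameter-free algorithm and also considered real-valued classes. We claim no priority for sublinear regret in regression as such. Our contribution there is the optimal rate for every $p$. We are not aware of an earlier bound that attains it, or of an earlier analogue of Theorem 1.1.

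**Other models.** The case $\sigma=1$ is the hybrid model of Lazaric and Munos [LM09]. For total classes it has been analyzed through stochastic sequential covers [WHGS23], with tight cover sizes obtained by Wu and Szpankowski [WS26]. Blanchard, Shetty and Rakhlin [BSR26] study more general distributional constraints. With infinitely many labels, smoothed online learning can be harder than batch learning [RaST24].

### 3.2 Covers and Shattering

Step 1 runs a realizable learner on all candidate labelings and passes the resulting list to an algorithm for finite classes. This technique is due to Ben-David, Pál and Shalev-Shwartz [BPS09] in the online setting. Hopkins, Kane, Lovett and Mahajan [HKLM22] developed it for batch learning without uniform convergence, including partial classes. Their list serves each fixed hypothesis with high probability, whereas our comparator is chosen after the data.

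Counting shattered sets is the potential used in [AHHM21] to disambiguate partial classes on a finite domain. Goel, Hanneke, Moran and Shetty [GHMS23] use shattering probabilities under a known distribution to decide when to abstain. Lemma 5.3 is a smoothed analogue of the sample compression bound [LW86].

For regression we use three known tools: the passage from real-valued to partial classes [Lon01], online chaining by linearization [GG15], and a distance penalty to enforce constraints [CO18].

### Paper Organization

Section 4 fixes the model. Section 5 constructs the experts and bounds their abstentions. Sections 6, 7 and 8 treat partial classes, regression, and a known base measure. Section 9 gives the lower bounds.

## 4 Preliminaries

### 4.1 Smoothed Online Learning

**Definition 4.1 (Smooth Process).** Let $x_1,\dots,x_T\in X$ be adapted to a filtration $(\mathcal F_t)$, and let $D_t$ be the conditional law of $x_t$ given $\mathcal F_{t-1}$. The process is *$\sigma$-smooth*, for $0<\sigma\le1$, if there is a fixed probability measure $\mu$ such that $D_t\le\mu/\sigma$ almost surely for every $t$.

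In round $t$ the learner sees $x_t$ and chooses a distribution $p_t$ on $[0,1]$. It then sees a $1$-Lipschitz loss $\ell_t:[0,1]\to\mathbb R$ and pays $\mathbb E_{a\sim p_t}\ell_t(a)$. Its regret against $F\subseteq[0,1]^X$ is
$$\sum_t\mathbb E_{a\sim p_t}\ell_t(a)-\inf_{f\in F}\sum_t\ell_t(f(x_t)).$$
In classification, the learner predicts $1$ with probability $q_t$ and then sees $y_t\in\{0,1\}$. Its regret against a partial class $H$ is
$$\sum_t|q_t-y_t|-\min_{h\in H}\sum_t\mathbf 1[h(x_t)\ne y_t].$$
As usual, the value $*$ counts as a mistake.

A learner *guarantees regret $B$* if, for every $\sigma$-smooth process, with probability at least $1-1/T$ its regret is at most $B$ simultaneously for all sequences of losses or labels. This covers adaptive adversaries. Since regret never exceeds $T$, the expected regret is then at most $B+1$.

We assume $T=2^\Lambda$ with $\Lambda\ge1$. Other horizons are handled by appending, in the analysis, samples from $\mu$ with zero loss. For $0\le k\le\Lambda$, the *dyadic intervals of depth $k$* split $[T]$ into $2^k$ consecutive blocks of equal length. The one containing $t$ is $I_k(t)$.

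The *fat-shattering dimension* $\mathrm{fat}_\gamma(F)$ is the largest $m$ for which there are points $x_1,\dots,x_m$ and reals $\theta_1,\dots,\theta_m$ with the following property: for each $\epsilon\in\{\pm1\}^m$, some $f\in F$ has $\epsilon_i(f(x_i)-\theta_i)\ge\gamma$ for all $i$.

For each partial class we use, we assume that the set of tuples on which it realizes a given binary pattern is measurable. This is automatic on countable domains and for countable classes of measurable functions.

### 4.2 Two Standard Tools

**Hedge.** For $K\ge2$ experts with losses in $[-1,1]$, exponential weights with a decreasing learning rate has regret at most $4\sqrt{n\ln K}$ after $n$ rounds. This holds for every $n$ and every loss sequence [CL06, Theorem 2.3, rescaled].

**Predictable sets.** Suppose each $U_t\subseteq X$ is determined by $\mathcal F_{t-1}$. For a fixed interval $I$, with probability at least $1-\beta$,
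$$\sum_{t\in I}\mathbf 1[x_t\in U_t]\le2\sum_{t\in I}D_t(U_t)+\ln(1/\beta).\tag{2}$$
Indeed, each factor $\exp(\mathbf 1[x_t\in U_t]-2D_t(U_t))$ has conditional mean at most $1$, so Markov's inequality applies to their product.

## 5 The Core Construction: Covers with Abstention

To treat classification and regression together, we allow several binary questions per instance. Let $\Theta$ be a set with $1\le|\Theta|\le T$. Let $H$ be a nonempty partial class on $Z=X\times\Theta$ with VC dimension at most $d$, where $d\ge1$. Put
$$M=5d\Lambda,\qquad\kappa=d\Lambda^2.$$

A *fingerprint* $\phi$ is a set of at most $M$ triples $(r,\theta,b)\in[T]\times\Theta\times\{0,1\}$. There are at most $(2T^2+1)^M=e^{O(\kappa)}$ fingerprints. Define
$$V_\phi=\{h\in H:h(x_r,\theta)=b\text{ for all }(r,\theta,b)\in\phi\}.$$
Let $\phi^{<t}$ consist of the triples of $\phi$ with $r<t$.

Let $R_s$ be the reference sample $((x_r,\theta))_{r<s,\,\theta\in\Theta}$, indexed by $[s-1]\times\Theta$. Set
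$$U(\phi,s)=\{x\in X:(x,\theta)\text{ is novel for }(V_\phi,R_s)\text{ for some }\theta\}.$$

**Definition 5.1 (Experts).** Let $I$ be an interval of rounds starting at $s$. In round $t\in I$, the expert $(I,\phi)$ *abstains* if $t$ occurs in $\phi$ or if $x_t\in U(\phi^{<t},s)$. Otherwise it *speaks*, and outputs the vector of votes of $(V_{\phi^{<t}},R_s)$ at the points $(x_t,\theta)$, for $\theta\in\Theta$.

The expert is *faithful* to $h$ if, whenever it speaks, its output agrees with $h(x_t,\cdot)$ on all coordinates where $h$ is defined.

An expert's action in round $t$ depends only on $x_1,\dots,x_t$.

**Theorem 5.2 (Covering with Few Abstentions).**

1. *For every instance sequence, every interval $I$ and every $h\in H$, some expert $(I,\phi)$ is faithful to $h$. Its fingerprint uses only rounds in $I$.*
2. *Suppose $\sigma\ge1/T$. With probability at least $1-2/T^2$, the following holds for every depth $k$. However one expert is chosen for each dyadic interval of depth $k$, the total number of abstentions is*
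$$O\Big(\frac{T}{2^k\sigma}+2^k\kappa\Big).$$

*Proof of part 1.* Start with $\phi=\emptyset$ and scan $t\in I$ in order. Suppose $x_t\notin U(\phi,s)$ and, for some $\theta$, the value $h(x_t,\theta)$ is defined and differs from the current vote. In that case, add one such triple $(t,\theta,h(x_t,\theta))$ to $\phi$. Later additions do not affect round $t$, so the resulting expert is faithful.

Throughout the scan, $h\in V_\phi$. By (1), $|\mathrm{Sh}(V_\phi)|$ starts at no more than $T^{2d}$ and never falls below $1$. By Lemma 2.2, each addition multiplies it by at most $3/4$. So there are at most $2d\Lambda/\log_2(4/3)\le M$ additions. ∎

Part 2 takes three lemmas. The first says that a set described by a few instances cannot hide much probability from the sample.

**Lemma 5.3 (Compression under Smoothness).** *Fix $s\in[T]$, a set $Q\subseteq[T]$ of $m$ rounds, and a jointly measurable family of sets $S_w\subseteq X$ indexed by $w\in X^Q$. Let $S=S_{x_Q}$. With probability at least $1-\beta$,*
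$$\sum_{r<s}D_r(S)\le2\big|\{r<s:x_r\in S\}\big|+m+2m\ln(1/\sigma)+2\ln(1/\beta).$$

*Proof.* For $w\in X^Q$ let
$$P_t(w)=\prod_{r\le t,\ r<s,\ r\notin Q}\exp\big(\tfrac12D_r(S_w)-\mathbf 1[x_r\in S_w]\big).$$
We substitute the coordinates of $w$ that have already arrived and integrate out the others. With $m_t=|\{r\in Q:r>t\}|$, define
$$Y_t=\sigma^{-m_t}\int P_t(x_{Q\cap[t]},w')\,d\mu^{m_t}(w').$$
We claim that $Y_t$ is a supermartingale.

Suppose $t\notin Q$. The integrand gains at most one factor. For each fixed $w'$, the set $S_w$ in this factor is determined by $\mathcal F_{t-1}$. Writing $\rho=D_t(S_w)$, the factor has conditional mean $e^{\rho/2}(1-(1-e^{-1})\rho)\le1$. Tonelli's theorem gives $\mathbb E[Y_t\mid\mathcal F_{t-1}]\le Y_{t-1}$.

Suppose $t\in Q$. Then $P_t=P_{t-1}$. So $Y_t=G(x_t)$ for a nonnegative function $G$ determined by $\mathcal F_{t-1}$, and $Y_{t-1}=\sigma^{-1}\int G\,d\mu$. Smoothness gives $\int G\,dD_t\le Y_{t-1}$.

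Hence $\mathbb EP_T(x_Q)=\mathbb EY_T\le Y_0=\sigma^{-m}$. By Markov's inequality, with probability at least $1-\beta$,
$$\ln P_T(x_Q)\le m\ln(1/\sigma)+\ln(1/\beta).$$
The rounds of $Q$ add at most $m$ to $\sum_{r<s}D_r(S)$, which gives the claim. ∎

**Lemma 5.4 (Novel Points Have Small Past Mass).** *Suppose $\sigma\ge1/T$. With probability at least $1-1/T^2$, every fingerprint $\phi$ and every $s\in[T]$ satisfy*
$$\sum_{r<s}D_r(U(\phi,s))=O(\kappa).$$

*Proof.* For an index set $A\subseteq[s-1]\times\Theta$ with $|A|\le d$, let
$$S(\phi,A)=\{x:(x,\theta)\text{ extends }A\text{ in }V_\phi\text{ for some }\theta\}.$$
For fixed $(\phi,A)$, this set is a fixed function of the instances in at most $M+d$ rounds. There are $e^{O(\kappa)}$ triples $(\phi,A,s)$, and $(M+d)\ln(1/\sigma)=O(\kappa)$. By Lemma 5.3 and a union bound, with probability at least $1-1/T^2$ all triples satisfy
$$\sum_{r<s}D_r(S(\phi,A))\le2\big|\{r<s:x_r\in S(\phi,A)\}\big|+O(\kappa).\tag{3}$$

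Work on this event and fix $\phi,s$. If $V_\phi$ is empty, then so is $U(\phi,s)$. Otherwise, average (3) over $A\in\mathrm{Sh}(V_\phi)$, taken with reference sample $R_s$. By Lemma 2.3, the right side averages to at most $2d+O(\kappa)$.

Each point of $U(\phi,s)$ lies in $S(\phi,A)$ for more than half of these sets $A$. So the left side averages to at least $\frac12\sum_{r<s}D_r(U(\phi,s))$. ∎

**Lemma 5.5 (From Past Mass to Present Mass).** *Split $[T]$ into consecutive blocks of length $L$, and let $s(t)$ be the first round of the block containing $t$. Let $a>0$, and suppose sets $U_t$ satisfy $\sum_{r<s(t)}D_r(U_t)\le a$ for every $t$. Then*
$$\sum_tD_t(U_t)\le L/\sigma+2\sqrt{aT/\sigma}.$$

*Proof.* Let $\rho_t=dD_t/d\mu\le1/\sigma$ and $w_t=\sum_{r<s(t)}\rho_r$. For any $K>0$, pointwise,
$$\rho_t\le\frac{w_t}{\sigma K}+\rho_t\mathbf 1[w_t<K].$$
Integrate over $U_t$ against $\mu$ and sum over $t$. The first term contributes at most $aT/(\sigma K)$.

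For the second term, fix a point and consider the last block in which $w_t<K$ there. The earlier blocks contribute less than $K$ to $\sum_t\rho_t\mathbf 1[w_t<K]$, and this block contributes at most $L/\sigma$. Taking $K=\sqrt{aT/\sigma}$ finishes the proof. ∎

*Proof of Theorem 5.2, part 2.* For a fixed expert $(I,\phi)$ with $I$ starting at $s$, the sets $U(\phi^{<t},s)$ are predictable. Apply (2) to all $e^{O(\kappa)}$ experts on dyadic intervals. With probability at least $1-1/T^2$, each of them abstains at most
$$M+2\sum_{t\in I}D_t(U(\phi^{<t},s))+O(\kappa)$$
times.

Intersect this event with that of Lemma 5.4. Now choose one expert for each interval of depth $k$. Lemma 5.5 is a pathwise statement, so it applies to these choices with $L=T/2^k$ and $a=O(\kappa)$. The total number of abstentions is
$$O\Big(\frac T{2^k\sigma}+\sqrt{\frac{\kappa T}\sigma}+2^k\kappa\Big).$$
The middle term is the geometric mean of the other two, so it can be dropped. ∎

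## 6 Partial Concept Classes

We state the cascade in enough generality to reuse it for regression. Let $\mathbb B$ be the unit ball of a normed space, and let $\mathcal C$ be a finite set of at least two *codes*.

A *rule* assigns to each round $t$ and each string $\pi\in\mathcal C^{k+1}$, for $0\le k\le\Lambda$, an element $v_t(\pi)\in\mathbb B\cup\{\bot\}$. This element may depend only on $x_1,\dots,x_t$. After each round, a linear functional $g_t$ of norm at most $1$ is revealed.

> **Algorithm 2: The Cascade**
>
> For each dyadic interval $I$ of depth $k$ and each $\pi\in\mathcal C^k$, keep a *node* $(I,\pi)$ running Hedge over $\mathcal C$. The node is *active* in round $t\in I$ if $v_t(\pi')=\bot$ for every nonempty prefix $\pi'$ of $\pi$. In round $t$:
>
> 1. At an active node, code $c$ proposes $v_t(\pi c)$ if this is not $\bot$. Otherwise it proposes the output of node $(I_{k+1}(t),\pi c)$, or $0$ if $k=\Lambda$.
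> 2. Each active node outputs the Hedge-weighted average of its proposals. **Return** the output $q_t$ of the root.
> 3. Each active node charges every code the value of $g_t$ at its proposal.

An *assignment* picks a code $c_I$ for every dyadic interval. It gives round $t$ the strings $\pi_k(t)=(c_{I_0(t)},\dots,c_{I_k(t)})$. The *value* of round $t$ is the first $v_t(\pi_k(t))$ different from $\bot$, if there is one. The round is *open at depth $k$* if $v_t(\pi_i(t))=\bot$ for all $i<k$. Let $N_k$ count the rounds open at depth $k$, so that $N_0=T$.

**Lemma 6.1 (Regret of the Cascade).** *Fix an assignment, and let $u_t\in\mathbb B$ equal the value of round $t$ whenever it has one. Suppose that $1\le\kappa\le\sigma T$, that $\ln|\mathcal C|=O(\kappa)$, and that*
$$N_k=O\big(T/(2^k\sigma)+2^k\kappa\big)\qquad(0\le k\le\Lambda).$$
*Then, for every sequence $g_1,\dots,g_T$,*
$$\sum_tg_t(q_t-u_t)=O\big(\Lambda\sqrt{\kappa T/\sigma}\big).$$

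*Proof.* For an interval $I$ of depth $k$, consider the node whose string lists the codes assigned to the strict ancestors of $I$. It is active exactly in the rounds of $I$ that are open at depth $k$. Call its outputs $q_t^k$, and set
$$W_k=\sum_{t\text{ open at depth }k}g_t(q_t^k-u_t).$$
We must bound $W_0$.

Let $k<\Lambda$. At this node, the code $c_I$ proposes $q_t^{k+1}$ if $t$ is open at depth $k+1$, and proposes $u_t$ otherwise. Apply the Hedge bound against $c_I$ and sum over the $2^k$ intervals. By Cauchy–Schwarz,
$$W_k\le W_{k+1}+4\sqrt{2^kN_k\ln|\mathcal C|}.\tag{4}$$

Let $k^*$ be the largest integer with $4^{k^*}\le T/(\sigma\kappa)$. The assumption $1\le\kappa\le\sigma T$ gives $0\le k^*\le\Lambda$. For $k\le k^*$ we have $2^k\kappa\le T/(2^k\sigma)$, and hence $N_k=O(T/(2^k\sigma))$.

Each step of (4) with $k<k^*$ therefore costs $O(\sqrt{\kappa T/\sigma})$. Finally, $W_{k^*}\le2N_{k^*}=O(\sqrt{\kappa T/\sigma})$ by the maximality of $k^*$. ∎

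The depth $k^*$ appears only in the analysis, so the algorithm does not need $\sigma$.

**Theorem 6.2 (Finite VC Dimension $\to$ Smoothed Learning).** *For every partial class $H$ of VC dimension at most $d$, where $d\ge1$, one learner guarantees regret*
$$O\big(\sqrt{dT/\sigma}\,\log^2T\big)$$
*simultaneously for all $\sigma$ and all base measures.*

*Proof.* Take $|\Theta|=1$ and $\mathbb B=[-1,1]$. The codes are the fingerprints. Let $v_t(\phi_0,\dots,\phi_k)$ be the output of expert $(I_k(t),\phi_k)$, or $\bot$ if it abstains. All proposals lie in $[0,1]$, so $q_t$ does too. Use $g_t(u)=(1-2y_t)u$.

If $\kappa>\sigma T$, the claimed bound is at least of order $T$ and there is nothing to prove. Otherwise $\sigma\ge1/T$, and we work on the event of Theorem 5.2(2).

Fix any labels and any $h\in H$. Assign to each dyadic interval a fingerprint faithful to $h$. If round $t$ is open at depth $k\ge1$, the assigned expert of depth $k-1$ abstains in it. This gives the bound on $N_k$ required by Lemma 6.1, and $N_0=T\le T/\sigma$.

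Let $u_t$ be the value of round $t$, or $y_t$ if it has none. Faithfulness gives $|u_t-y_t|\le\mathbf 1[h(x_t)\ne y_t]$. Therefore
$$\sum_t\big(|q_t-y_t|-\mathbf 1[h(x_t)\ne y_t]\big)\le\sum_tg_t(q_t-u_t)=O\big(\Lambda^2\sqrt{dT/\sigma}\big).\qquad∎$$

Infinite VC dimension forces linear regret even when $\sigma=1$, by the first case in the proof of Proposition 9.1. So finite VC dimension characterizes smoothed online learnability of partial classes.

## 7 Regression

Let $\gamma_j=2^{-j}$ and $d_j=\max\{1,\mathrm{fat}_{\gamma_j}(F)\}$, which may be infinite.

**Theorem 7.1 (Chained Regret Bound).** *For every nonempty $F\subseteq[0,1]^X$, one learner guarantees regret*
$$O\Big(\sum_{j=1}^{\Lambda}\gamma_j\min\big\{T,\ \Lambda^2\sqrt{d_jT/\sigma}\big\}\Big)$$
*simultaneously for all $\sigma$ and all base measures. The losses need not be convex.*

*Proof.* Let $J$ be the largest $j\in[\Lambda]$ with $d_j<\infty$, or $0$ if there is none.

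**One partial class per scale.** For $1\le j\le J$, let $\Theta_j=\{\gamma_j,2\gamma_j,\dots,1\}$. To each $f\in F$ associate the partial function on $X\times\Theta_j$ given by
$$h_f^j(x,\theta)=\begin{cases}1&f(x)\ge\theta+\gamma_j,\\0&f(x)\le\theta-\gamma_j,\\ *&\text{otherwise.}\end{cases}$$
The resulting class has VC dimension at most $d_j$. Build its experts as in Section 5, with $\kappa_j=d_j\Lambda^2$.

When an expert outputs $b\in\{0,1\}^{\Theta_j}$, call $\gamma_j\sum_\theta b_\theta$ its *estimate*. If the expert is faithful to $h_f^j$, then $b_\theta=1$ for $\theta\le f(x_t)-\gamma_j$, and $b_\theta=0$ for $\theta\ge f(x_t)+\gamma_j$. Its estimate is therefore within $2\gamma_j$ of $f(x_t)$. At scale $0$ we use a single expert that always speaks, with estimate $0$.

**Linearizing the loss.** All estimates lie in the grid $\{0,1/T,\dots,1\}$. Give $\mathbb R^T$ the norm $\|z\|=\frac1T\sum_i|z_i|$. Embed the grid by $e(a)_i=\mathbf 1[i/T\le a]$, so that $e(0)=0$ and $\|e(a)-e(a')\|=|a-a'|$. The functional
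$$\lambda_t(z)=\sum_{i=1}^Tz_i\big(\ell_t(i/T)-\ell_t((i-1)/T)\big)$$
has norm at most $1$, and $\ell_t(a)=\ell_t(0)+\lambda_t(e(a))$ on the grid.

Let $K$ be the convex hull of the embedded grid. A point $z\in K$ corresponds to a distribution on the grid with expected loss $\ell_t(0)+\lambda_t(z)$.

**The learner.** For each $j\in[J]$ run a cascade. A code is a pair consisting of a fingerprint at scale $j-1$ and one at scale $j$. A string of length $k+1$ thus names experts of both scales on $I_0(t),\dots,I_k(t)$.

The rule returns $\bot$ unless, at each of the two scales, at least one named expert speaks. In that case, let $a'$ and $a$ be the estimates of the speaking experts of least depth at scales $j-1$ and $j$. The rule returns
$$\frac{e(a)-e(a')}{6\gamma_j}$$
if $|a-a'|\le6\gamma_j$, and returns $0$ otherwise.

Let $q_t^j$ be the output of cascade $j$, and put $z_t=\sum_{j=1}^J6\gamma_jq_t^j$. The learner plays the distribution corresponding to a point $\bar z_t\in K$ nearest to $z_t$.

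The function $\Psi_t(z)=\lambda_t(z)+\mathrm{dist}(z,K)$ is convex and $2$-Lipschitz. It equals $\lambda_t$ on $K$, and $\lambda_t(\bar z_t)\le\Psi_t(z_t)$. Every cascade receives the same functional $g_t$, equal to half a subgradient of $\Psi_t$ at $z_t$.

**Analysis.** If $\sigma<1/T$, the bound is trivial. Otherwise the events of Theorem 5.2(2) hold at all scales with probability at least $1-2\Lambda/T^2\ge1-1/T$. Work on their intersection and fix $f\in F$.

For each scale $j$ and each dyadic interval, choose one fingerprint faithful to $h_f^j$. Use this same choice in both cascades that involve scale $j$.

Let $a_t^j$ be the estimate of the least-depth chosen expert of scale $j$ that speaks in round $t$. If none speaks, let $a_t^j$ be $f(x_t)$ rounded down to a multiple of $\gamma_j$. Then $a_t^0=0$ and $|a_t^j-f(x_t)|\le2\gamma_j$ for all $j$. Hence
$$u_t^j=\frac{e(a_t^j)-e(a_t^{j-1})}{6\gamma_j}$$
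has norm at most $1$. It equals the value of round $t$ in cascade $j$ whenever that value exists.

If a round is open at depth $k\ge1$ in cascade $j$, then one of the two chosen experts of depth $k-1$ abstains. Since $d_{j-1}\le d_j$ for $j\ge2$, and the scale-$0$ expert never abstains, Lemma 6.1 applies with $\kappa_j$ whenever $\kappa_j\le\sigma T$. Combining it with the trivial bound $2T$, we get in all cases
$$\sum_tg_t(q_t^j-u_t^j)=O\big(\min\{T,\Lambda^2\sqrt{d_jT/\sigma}\}\big).\tag{5}$$

The increments telescope to $\sum_j6\gamma_ju_t^j=e(a_t^J)$. By convexity,
$$\mathbb E_{a\sim p_t}\ell_t(a)-\ell_t(a_t^J)\le\Psi_t(z_t)-\Psi_t(e(a_t^J))\le12\sum_{j=1}^J\gamma_j\,g_t(q_t^j-u_t^j).$$
Sum over $t$ and apply (5).

Replacing $a_t^J$ by $f(x_t)$ costs at most $2\gamma_JT$ more. If $J=\Lambda$, this cost is $2$. If $J<\Lambda$, it is $4\gamma_{J+1}T$, which is covered by the term $j=J+1$ of the claimed bound. ∎

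We now compare this bound with the statistical rate. With independent uniform signs $\epsilon_i$, define
$$\mathrm{Rad}_n(F)=\sup_{x_1,\dots,x_n}\mathbb E\sup_{f\in F}\frac1n\sum_{i=1}^n\epsilon_if(x_i).$$

**Corollary 7.2 (The Statistical Rate).** *Suppose $n=\lfloor\sigma T\rfloor\ge1$. The learner of Theorem 7.1 guarantees regret*
$$O\big(T\,(\mathrm{Rad}_n(F)+n^{-1/2})\log^3T\big).$$
*If $\mathrm{fat}_\gamma(F)=O(\gamma^{-p})$, it guarantees regret $O\big(T(\sigma T)^{-1/\max\{2,p\}}\log^3T\big)$.*

*Proof.* Term $j$ of Theorem 7.1 is at most $\Lambda^2T\gamma_j\min\{1,\sqrt{d_j/n}\}$.

Suppose $m\ge1$ points are shattered with margin $\gamma$. If $m\ge n$, then $\mathrm{Rad}_n(F)\ge\gamma$. Otherwise, form a sample of size $n$ in which each of these points appears at least $n/(2m)$ times. By Khintchine's inequality, a sum of $r$ signs has expected absolute value at least $\sqrt{r/2}$. So $\mathrm{Rad}_n(F)\ge\frac\gamma2\sqrt{m/n}$.

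It follows that
$$\gamma_j\min\{1,\sqrt{d_j/n}\}\le2\,\mathrm{Rad}_n(F)+n^{-1/2},$$
which gives the first bound. For the second, $\gamma\min\{1,\sqrt{\gamma^{-p}/n}\}\le n^{-1/\max\{2,p\}}$ for every $\gamma\in(0,1]$. ∎

## 8 A Known Base Measure

A learner that can sample from $\mu$ can generate its own reference sample. One level of experts is then enough.

**Theorem 8.1 (Partial Classes, Known Base Measure).** *Let $H$ be a partial class of VC dimension at most $d$, where $d\ge1$. Given $\sigma$ and sample access to $\mu$, a learner can guarantee regret*
$$O\big(\sqrt{dT\log T\,\log(T/\sigma)}\big).$$

*Proof.* Let $T'=2^{\Lambda'}$ be the least power of two that is at least $(2T/\sigma)^2$. Prepend $T'-T\ge T'/2$ independent samples from $\mu$ to the process. The longer process is $\sigma$-smooth. Apply Section 5 with horizon $T'$ and $|\Theta|=1$, and let $I$ consist of the last $T$ rounds.

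Keep the experts $(I,\phi)$ whose fingerprints use only rounds in $I$. There are at most $e^B$ of them, where $B=5d\Lambda'\ln(2T+1)$. By Theorem 5.2(1), every $h\in H$ has a faithful expert among them.

By Lemma 5.4, except with probability $1/T'^2$, every set $U_t$ of novel points used by these experts has $\mu(U_t)=O(d\Lambda'^2/T')$. For each expert, then,
$$\sum_{t\in I}D_t(U_t)\le\frac T\sigma\cdot O\Big(\frac{d\Lambda'^2}{T'}\Big)=O\Big(\frac{d\Lambda'^2}{\sqrt{T'}}\Big)=O(d).$$
Apply (2) with $\beta=e^{-B}/(2T)$ and take a union bound. With overall probability at least $1-1/T$, every expert abstains $O(B)$ times.

Replace abstentions by $0$ and run Hedge. The regret is $O(\sqrt{TB}+B)$. It is also at most $T$, and hence it is $O(\sqrt{TB})$. ∎

## 9 Lower Bounds

We return to an unknown base measure. Let $\mathrm{Thr}_d$ be the class on $\{o\}\cup([d]\times[0,1])$ consisting of the functions
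$$h_\tau(o)=0,\qquad h_\tau(i,u)=\mathbf 1[u\le\tau_i]\qquad(\tau\in[0,1]^d).$$
It has VC dimension $d$. The next bound is due to Blanchard [Bla25], up to constants. We include a proof for completeness.

**Proposition 9.1 (Binary Lower Bound).** *For all $d,T,\sigma$ and every learner, some $\sigma$-smooth adversary forces expected regret at least $\frac18\min\{T,\sqrt{dT/\sigma}\}$ against $\mathrm{Thr}_d$, under absolute loss with binary labels.*

*Proof.* Replacing $d$ by $\min\{d,T\}$ leaves the bound unchanged, so assume $d\le T$.

Suppose first that $\sigma>1/4$. Draw instances uniformly from $d$ shattered points, with independent fair labels. Let $S_i$ be the number of ones minus the number of zeros seen at point $i$. The expected regret is $\frac12\sum_i\mathbb E|S_i|$. We have $\mathbb ES_i^2=T/d$ and $\mathbb ES_i^4\le4(T/d)^2$. Hölder's inequality gives $\mathbb E|S_i|\ge\frac12\sqrt{T/d}$. The regret is thus at least $\frac14\sqrt{dT}$, which suffices.

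Now suppose $\sigma\le1/4$. Put
$$q=\min\{1,\sqrt{d/(4\sigma T)}\},\qquad m=\lceil qT/d\rceil.$$
Draw $\tau$ uniformly. For each $i$, list the first $m$ midpoints of a binary search for $\tau_i$.

In each round, present $o$ with probability $1-q$. Otherwise choose $i$ uniformly and present its next midpoint, repeating the last one once the list is exhausted. Label every instance by $h_\tau$.

Let $\mu_\tau$ give mass $1/2$ to $o$ and mass $1/(2dm)$ to each listed point. The density of $D_t$ is at most $2$ at $o$. Elsewhere it is at most
$$2qm\le2q^2T/d+2\le1/\sigma.$$
So the process is $\sigma$-smooth for every fixed $\tau$.

Each new midpoint has a fair label given the history, and costs the learner $1/2$ in expectation. The number $n_i$ of visits to coordinate $i$ is binomial with mean $\nu=qT/d\le m$, so $\mathbb En_i^2\le\nu+\nu^2\le2\nu m$. Since $\min\{n_i,m\}\ge n_i-n_i^2/(4m)$, we get $\mathbb E\min\{n_i,m\}\ge\nu/2$.

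The learner therefore loses at least $qT/4$ in expectation, while $h_\tau$ loses nothing. Some fixed $\tau$ achieves this bound. ∎

**Corollary 9.2 (Optimality for Regression).** *For every $p>0$ there is a class with $\mathrm{fat}_\gamma=O_p(\gamma^{-p})$ on which, whenever $\sigma T\ge1$, every learner can be forced to have expected regret*
$$\Omega\big(T(\sigma T)^{-1/\max\{2,p\}}\big)$$
*under absolute loss.*

*Proof.* Let $m_j=\lceil2^{jp}\rceil$ for $j\ge1$, and take the disjoint union of the domains of the classes $\mathrm{Thr}_{m_j}$. Let $F$ consist of the functions whose restriction to part $j$ lies in $2^{-j}\mathrm{Thr}_{m_j}$ for every $j$. Then
$$\mathrm{fat}_\gamma(F)\le\sum_{j:\,2^{-j}\ge2\gamma}m_j=O_p(\gamma^{-p}).$$

Play the adversary of Proposition 9.1 on part $j$, with labels scaled by $2^{-j}$. Predictions outside $[0,2^{-j}]$ only increase the loss. So the expected regret is at least
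$$\tfrac18\,2^{-j}\min\{T,\sqrt{m_jT/\sigma}\}.$$
Taking $j=1$ gives $\Omega(T(\sigma T)^{-1/2})$. Taking the least $j\ge1$ with $2^{jp}\ge\sigma T$ gives $\Omega(T(\sigma T)^{-1/p})$. ∎

These lower bounds concern the worst class with a given dimension profile. Particular classes, such as finite ones, can have regret independent of $\sigma$.
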